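# A Short Route to the Convergence of Proximal Alternating Training for Sparse Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Budd et al. (2025) showed that bounded trajectories of a proximal alternating method for training sparse autoencoders converge to critical points, with rates determined by a Kurdyka–Łojasiewicz exponent. Their proof imports a nonsmooth gradient inequality from subanalytic geometry and a general convergence theory for alternating minimisation. We prove the full theorem without citing either. The gradient inequality is reduced to one variable using Sard's theorem and the local parametrisation of analytic curves. One integral estimate then gives finite length and both rates. We also give short proofs of the two geometric theorems of the same paper, and replace an incorrect counterexample.

## 1 Introduction

Sparse autoencoders (SAEs) are used to split the activations of a neural network into features that a person can inspect. To trust those features, one would like to know which maps an SAE can represent and whether its training settles down. Budd et al. (2025) address the first question using power diagrams and principal component analysis (PCA). They address the second with a convergence theorem for a *proximal alternating method* (PAM), their Theorem 3.1, stated in full as Theorem C.6. We take this as the main theorem, since it is the one that needs substantial machinery.

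That machinery has two layers. The first is the nonsmooth Łojasiewicz inequality of Bolte et al. (2007), proved using subanalytic geometry. Even the smooth inequality (Łojasiewicz, 1965) is usually derived from the theory of semianalytic or subanalytic sets (Bierstone & Milman, 1988), or from resolution of singularities (Feehan, 2019). A recent elementary account covers at most three variables (Yoshizawa, 2026, Appendix A).

The second layer is the theory of Attouch et al. (2010), which traps the iterates in a ball by induction and sums a recursion between consecutive step lengths. Bolte et al. (2014) avoid the induction by making the gradient inequality uniform, but keep the recursion. The rates need a further argument. The recent treatment by Bento et al. (2026), which also sharpens them for small exponents, splits into cases according to the ratio of consecutive loss gaps.

In this work we:

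I. *Shorten* the geometric arguments, and repair the example showing that some power diagrams do not come from TopK SAEs. (Section 2, proofs in Appendix A)

II. *Reduce* the gradient inequality to one variable. A generic weight forces the points of least weighted gradient on the level sets onto an analytic curve. (Section 3, proofs in Appendices B.1 and B.2)

III. *Telescope* one estimate to obtain finite length and both rates, with no trapping induction, step-length recursion or case split on ratios. (Section 3, proof in Appendix B.3)

The proof of the main theorem is Appendix B, which is independent of item I.

## 2 The geometry of SAEs

### 2.1 Notation for SAEs

An SAE with activation $\rho:\mathbb R^d\to\mathbb R^d$ is the map
$$S_\rho(x)=W_{\rm dec}\,\rho(W_{\rm enc}x+b_{\rm enc})+b_{\rm dec},\qquad x\in\mathbb R^n.$$
We call $h_i(x)=(W_{\rm enc}x+b_{\rm enc})_i$ its *scores*. The TopK activation keeps the $K$ largest scores and zeroes the rest. A TopK SAE is therefore affine on each of the possibly empty cells
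$$\Omega_S=\{x:h_i(x)>h_j(x)\text{ for all }i\in S,\ j\notin S\},\qquad |S|=K.$$

### 2.2 TopK cells are power cells

Given centroids $\mu_i$ and weights $\alpha_i$, the *powers* of $x$ are the numbers $\|x-\mu_i\|^2-\alpha_i$. In the *$K$th-order power diagram*, cell $S$ consists of the points whose $K$ strictly smallest powers are those indexed by $S$. A *power diagram* is the case $K=1$.

**Theorem 2.1** (Budd et al., Theorem 2.3). *The TopK diagrams with $d$ scores are exactly the $K$th-order power diagrams with $d$ centroids. The correspondence takes $\mu_i^T$ to be row $i$ of $W_{\rm enc}$ and $\alpha_i=\|\mu_i\|^2+2(b_{\rm enc})_i$. Each is also the power diagram with centroids and weights*
$$\nu_S=\frac1K\sum_{i\in S}\mu_i,\qquad \beta_S=\|\nu_S\|^2+\frac2K\sum_{i\in S}(b_{\rm enc})_i.$$
*The converse of the last statement fails: whenever $2\le K\le d-2$, some power diagram with $\binom dK$ cells is not a TopK diagram with $d$ scores.*

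**Note 2.2.** The counterexample proposed in Note 2.2 of Budd et al. is the regular hexagon, but their argument excludes only one assignment of pairs to vertices. With $\omega=e^{2\pi i/3}$, the pairwise means of $0,2,2\omega,2\omega^2$ are the six sixth roots of unity. Taking $b_{\rm enc}=0$ makes every $\beta_S$ equal to $1$, so the Voronoi diagram of the hexagon is a Top-2 diagram. We use collinear centroids instead.

### 2.3 Piecewise affine autoencoders and PCA

Let $R_1,\dots,R_k$ partition $\mathbb R^n$. Suppose $R_i$ contains $N_i\ge1$ data points, with mean $\bar x_i$ and covariance $X_i$. Write $\lambda_1(X_i)\ge\dots\ge\lambda_n(X_i)$ for the eigenvalues.

**Theorem 2.3** (Budd et al., Theorem 2.6). *Over $c_i\in\mathbb R^n$ and $U_i,V_i\in\mathbb R^{n\times K_i}$ with $U_i^TU_i=I$, the loss*
$$\sum_i\sum_{x^r\in R_i}\|x^r-U_iV_i^Tx^r-c_i\|^2+\lambda\sum_iN_iK_i$$
*is minimised when $U_i=V_i$ consists of $K_i$ leading eigenvectors of $X_i$ and $c_i=(I-U_iU_i^T)\bar x_i$. The minimum is*
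$$\sum_iN_i\Big(\operatorname{tr}X_i+\sum_{l\le K_i}\big(\lambda-\lambda_l(X_i)\big)\Big).$$
*Optimal regions minimise this expression, and an optimal $K_i$ is the number of eigenvalues of $X_i$ exceeding $\lambda$.*

## 3 Training SAEs by a proximal alternating method

### 3.1 The method and its convergence

Write $u=(W_{\rm enc},b_{\rm enc})$, $w=(W_{\rm dec},b_{\rm dec})$ and $\Theta=(u,w)$, regarded as Euclidean vectors. The loss is
$$\mathcal L(\Theta)=Q(u,w)+F(u)+G(w),\qquad Q(u,w)=\sum_{r=1}^N\|S_\rho(x^r)-x^r\|^2.$$
From any $\Theta_0$, PAM chooses
$$\begin{aligned}
u_{t+1}&\in\operatorname*{argmin}_u\ \mathcal L(u,w_t)+\langle A_t(u-u_t),u-u_t\rangle,\\
w_{t+1}&\in\operatorname*{argmin}_w\ \mathcal L(u_{t+1},w)+\langle B_t(w-w_t),w-w_t\rangle.
\end{aligned}\tag{3.1}$$
The diagonal matrices $A_t$ and $B_t$ contain the costs of moving the weights and biases.

**Assumption 3.1** (Budd et al., Assumption C.2).

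1. The regularisers $F,G$ are continuous and have finite infima.
2. $Q$ is $C^1$, with locally Lipschitz gradient.
3. All diagonal entries of $A_t,B_t$ lie in a fixed interval $(a,b)$, where $0<a<b<\infty$.
4. Each of $F,G,\rho$ is piecewise analytic, with finitely many pieces.

In item 4, we mean that on each piece the function agrees with one that is real analytic near the closure of that piece. This property survives sums, products and compositions, so $\mathcal L$ is continuous and piecewise analytic. Budd et al. leave the term undefined and use it only to infer that $\mathcal L$ is semianalytic. Note B.1 covers that broader class too.

**Definition 3.2.** A vector $v$ is a *Fréchet subgradient*, written $v\in\hat\partial\mathcal L(\Theta)$, if
$$\mathcal L(\Theta+h)\ge\mathcal L(\Theta)+\langle v,h\rangle+o(\|h\|).$$
The set $\partial\mathcal L(\Theta)$ consists of the limits of Fréchet subgradients at points tending to $\Theta$. A point is *critical* if $0\in\partial\mathcal L(\Theta)$.

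The loss has *Kurdyka–Łojasiewicz (KŁ) exponent* $\theta\in[0,1)$ at $\Theta_*$ if there is a $C$ such that
$$(\mathcal L(\Theta)-\mathcal L(\Theta_*))^\theta\le C\|v\|$$
for all $\Theta$ near $\Theta_*$ with $\mathcal L(\Theta)>\mathcal L(\Theta_*)$ and all $v\in\partial\mathcal L(\Theta)$.

**Theorem 3.3** (Budd et al., Theorems 3.1, C.5 and C.6). *Under Assumption 3.1, $\mathcal L$ has a KŁ exponent at every point. Let $(\Theta_t)$ satisfy (3.1), and put $\sigma_t=\|\Theta_{t+1}-\Theta_t\|$. Then:*

- *(i) $\mathcal L(\Theta_{t+1})\le\mathcal L(\Theta_t)$, and equality holds exactly when $\sigma_t=0$.*
- *(ii) $\sum_t\sigma_t^2<\infty$. Thus $\sigma_t\to0$, and only $O(\varepsilon^{-2})$ steps are longer than $\varepsilon$.*
- *(iii) All limit points of $(\Theta_t)$ are critical.*

*If $(\Theta_t)$ is bounded, then:*

- *(iv) $\sum_t\sigma_t<\infty$. Thus only $O(\varepsilon^{-1})$ steps are longer than $\varepsilon$.*
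- *(v) $(\Theta_t)$ has a limit, which is critical.*

*If $\Theta_t\to\Theta_\infty$ and $\mathcal L$ has KŁ exponent $\theta$ at $\Theta_\infty$, then:*

- *(vi) For $\theta=0$, the sequence is eventually constant.*
- *(vii) For $0<\theta\le\frac12$, we have $\|\Theta_t-\Theta_\infty\|=O(\zeta^t)$ for some $\zeta\in(0,1)$.*
- *(viii) For $\frac12<\theta<1$, we have $\|\Theta_t-\Theta_\infty\|=O\big(t^{-(1-\theta)/(2\theta-1)}\big)$.*

Adding weight decay to $F$ and $G$ makes $\mathcal L$ coercive, so boundedness then follows from (i).

### 3.2 The gradient inequality comes from a curve

Analyticity enters through two lemmas, both proved in Appendix B. The first is Łojasiewicz's inequality, phrased in terms of sequences.

**Lemma 3.4.** *Let $f$ be real analytic near $x_*\in\mathbb R^m$, with $f(x_*)=0$, and let $C>0$. There are no sequences $x_k\to x_*$ and $\theta_k\to1$, with $\theta_k\in(0,1)$, such that*
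$$\|\nabla f(x_k)\|<C|f(x_k)|^{\theta_k}\quad\text{for all }k.\tag{3.2}$$

**Lemma 3.5.** *Let $\mathcal L$ be continuous and piecewise analytic, let $E$ be compact, and let $\ell\in\mathbb R$. There are $\theta\in[\frac12,1)$ and $\eta>0$ such that*
$$|\mathcal L(\Theta)-\ell|^\theta\le\|v\|\quad\text{whenever }\Theta\in E,\ \ |\mathcal L(\Theta)-\ell|<\eta,\ \ v\in\hat\partial\mathcal L(\Theta).$$

In one variable, Lemma 3.4 holds because differentiation lowers the order of a zero by one. In several variables, we move each $x_k$ within its level set onto a fixed analytic curve, increasing the gradient by at most a constant factor.

**Note 3.6** (Origins of the ideas). Minimising the gradient over level sets is a standard idea; see Kurdyka (1998) and Bolte et al. (2007). Teissier (1977) and Gwoździewicz (1999) compute exponents on polar curves, for isolated singularities and isolated zeros respectively. The closest argument we know is that of D'Acunto & Kurdyka (2005), who perturb a polynomial so that its ridge and valley set becomes a curve. We leave the function fixed and put the genericity into a weight, together with a barrier that keeps the minimisers off the boundary. The resulting curve has explicit analytic equations, so no theory of projections of analytic sets is needed.

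Lemma 3.5 treats convex multipliers as extra variables, as Li et al. (2015) do for maxima of polynomials; see also Guo et al. (2020). Its uniformity over a compact set follows the approach of Bolte et al. (2014).

In Appendix B.3, estimates (B.2) and (B.3) are the standard ones of Attouch et al. (2010), and we reprove them. The integral comparison appears in Absil et al. (2005). Subadditivity of $s^\theta$ has been used in KŁ arguments by Li et al. (2023).

## 4 Conclusions and limitations

The convergence theorem for PAM follows from a weighted minimisation on level sets, a convex combination of the analytic pieces, and one telescoping estimate. Beyond elementary analysis, we use only the two textbook facts stated at the start of Appendix B. Neither contains a gradient inequality or a convergence statement.

The extension in Note B.1, to formulae that are singular on the boundaries of their pieces, additionally uses Hironaka's uniformisation theorem. It is short, but not elementary. Our proof gives no numerical value for the KŁ exponent. Like the original theorem, it concerns exact minimisation in (3.1) and a smooth reconstruction loss, so it does not cover stochastic encoder updates or unsmoothed ReLU and TopK activations.

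## A Proofs for Section 2

**Proof of Theorem 2.1.** We use the classical correspondence between powers and affine functions (Aurenhammer, 1987). If $h(x)=\langle\mu,x\rangle+c$, then
$$\|x-\mu\|^2-(\|\mu\|^2+2c)=\|x\|^2-2h(x).$$
This correspondence is bijective and reverses order. Applying it to the $h_i$ gives the first claim. Applying it to the means $\frac1K\sum_{i\in S}h_i$ gives the second, because $S$ indexes the $K$ strictly largest scores exactly when it is the unique $K$-set of largest mean.

For the last claim, fix a directed line and number the scores in order of nondecreasing slope along it. Suppose the line meets $\Omega_S$ and later $\Omega_T$, with $T\ne S$. Every score indexed by $j\in T\setminus S$ has overtaken every score indexed by $i\in S\setminus T$, so $j>i$. Hence the cells met by the line have distinct index sums.

With $J=\{5,\dots,K+2\}$, which is empty if $K=2$, the sets $\{1,4\}\cup J$ and $\{2,3\}\cup J$ have equal sums. So no line meets all $\binom dK$ cells. But the Voronoi diagram of $\binom dK$ distinct collinear points has a line meeting every cell. ∎

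**Proof of Theorem 2.3.** We apply the argument of Fan (1949) in each region, dropping the index $i$. Let $P=UU^T$, and let $(\xi_l)$ be an orthonormal eigenbasis of $X$. The projection $I-P$ sends the residual $x-UV^Tx-c$ to $(I-P)(x-c)$. The mean squared residual is therefore at least
$$\operatorname{tr}((I-P)X)=\operatorname{tr}X-\sum_l\|P\xi_l\|^2\lambda_l(X)\ \ge\ \operatorname{tr}X-\sum_{l\le K}\lambda_l(X),$$
since the numbers $\|P\xi_l\|^2$ lie in $[0,1]$ and sum to $K$. The stated parameters give equality. The claims about regions and ranks can be read off from the resulting minimum. ∎

## B Proofs for Section 3

We use the following two facts.

**Sard's theorem** (Sard, 1942). For a $C^\infty$ map from an open subset of $\mathbb R^{m'}$ to $\mathbb R^m$, almost every $p\in\mathbb R^m$ is a *regular value*: the derivative is surjective at every preimage of $p$.

**Local components and Puiseux parametrisation** (Chirka, 1989, §§5–6). Let $Z\subset\mathbb C^m$ be the common zero set of finitely many functions holomorphic near $y_*\in Z$. Near $y_*$, the set $Z$ is a finite union of irreducible components through $y_*$, each of which has the same dimension at all its points. A component of dimension zero is $\{y_*\}$. A component of dimension one is, near $y_*$, the homeomorphic image of a disc under a holomorphic map $\gamma$ with $\gamma(0)=y_*$.

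Below, $C$ denotes a positive constant that may change between occurrences but never depends on $k$ or $t$.

### B.1 Proof of Lemma 3.4

Suppose (3.2) holds. Take $x_*=0$, and let $f$ be analytic near the closure of $D=\{\|y\|<R\}$. We may assume $\|x_k\|<R/2$.

By (3.2), $f(x_k)\ne0$. So $f$ is nonconstant, and by analyticity it maps every ball in $D$ onto a nondegenerate interval. By Sard's theorem we may therefore move each $x_k$ slightly, preserving the conditions above, so that $c_k=f(x_k)$ is a regular value of $f$. We have $c_k\ne0$ and $c_k\to0$.

*Step 1: minimise on each level set.* For $y\in D$ with $\nabla f(y)\ne0$, and for $\lambda\in\mathbb R$, define
$$g(y)=\log\frac{\|\nabla f(y)\|^2}{R^2-\|y\|^2},\qquad \Phi(y,\lambda)=\nabla g(y)+\lambda\nabla f(y).$$
By Sard's theorem, $\Phi$ has a regular value $p\in\mathbb R^m$.

On the compact set $\overline D\cap\{f=c_k\}$, the gradient of $f$ is bounded away from zero, so $g$ tends to $+\infty$ at $\partial D$. Hence $g(y)-\langle p,y\rangle$ has a minimiser $y_k$ on $D\cap\{f=c_k\}$. Comparing it with $x_k$ gives
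$$\|\nabla f(y_k)\|^2\le\tfrac43e^{2R\|p\|}\,\|\nabla f(x_k)\|^2.\tag{B.1}$$
The Lagrange multiplier rule gives $\Phi(y_k,\lambda_k)=p$ for some $\lambda_k$. Pass to a subsequence with $y_k\to y_*\in\overline D$. Then $f(y_*)=0$, so $y_k\ne y_*$.

*Step 2: the minimisers lie on a curve.* Write $v\wedge v'$ for the vector of $2\times2$ minors of $(v,v')$, and put
$$H(y)=(R^2-\|y\|^2)\,\|\nabla f(y)\|^2\,\big(\nabla g(y)-p\big)\wedge\nabla f(y).$$
The scalar factor clears the denominators in $\nabla g$, so $H$ extends analytically to a neighbourhood of $\overline D$.

Since $\nabla f\wedge\nabla f=0$, we may replace $\nabla g(y)$ by $\Phi(y,\lambda_k)$ in this formula. Thus $H(y_k)=0$, and the derivative of $H$ at $y_k$ is a nonzero multiple of
$$h\longmapsto\big(\partial_y\Phi(y_k,\lambda_k)\,h\big)\wedge\nabla f(y_k).$$
Because $p$ is a regular value, the range of $\partial_y\Phi(y_k,\lambda_k)$ and the vector $\nabla f(y_k)$ together span $\mathbb R^m$. This derivative therefore has rank $m-1$.

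Extend $f$ and $H$ holomorphically near $y_*$, and let $Z=\{H=0\}\subset\mathbb C^m$. By the implicit function theorem, $Z$ has dimension at most one at $y_k$ for all large $k$. One of its finitely many components at $y_*$ contains infinitely many $y_k$, and so has dimension one. Along a subsequence, then, $y_k=\gamma(s_k)$, where $\gamma$ is holomorphic, $\gamma(0)=y_*$ and $s_k\to0$.

*Step 3: compare orders of vanishing.* The function $\varphi=f\circ\gamma$ satisfies $\varphi(0)=0$ and $\varphi(s_k)=c_k\ne0$. It therefore has a zero of some finite order $j\ge1$ at $0$, and $\varphi'$ has order $j-1$ there. Using the chain rule, (B.1) and (3.2), we obtain for large $k$
$$|c_k|^{1-1/j}\le C|\varphi'(s_k)|\le C\|\nabla f(y_k)\|\le C|c_k|^{\theta_k}.$$
This is impossible, because $c_k\to0$ and $\theta_k\to1$. ∎

### B.2 Proof of Lemma 3.5

Subtract a constant so that $\ell=0$. If the lemma fails, there are $\Theta_k\in E$ and $v_k\in\hat\partial\mathcal L(\Theta_k)$, for $k\ge2$, with
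$$\mathcal L(\Theta_k)\to0,\qquad\|v_k\|<|\mathcal L(\Theta_k)|^{1-1/k}.$$
Pass to a subsequence along which $\Theta_k\to\Theta_*$ and the collection of pieces whose closures contain $\Theta_k$ is constant. Let $f_0,\dots,f_q$ be the formulae on those pieces. They are analytic near $\Theta_*$, and by continuity each takes the value $\mathcal L(\Theta_k)$ at $\Theta_k$.

Near $\Theta_k$ we have $\mathcal L\le\max_if_i$. Hence $\langle v_k,h\rangle\le\max_i\langle\nabla f_i(\Theta_k),h\rangle$ for every $h$. By the separating hyperplane theorem, $v_k$ is a convex combination $\sum_{i=0}^q\lambda_{k,i}\nabla f_i(\Theta_k)$. Pass to a further subsequence along which the coefficients converge.

At the points $x_k=(\Theta_k,\lambda_{k,1},\dots,\lambda_{k,q})$, the analytic function
$$f(\Theta,\lambda_1,\dots,\lambda_q)=f_0(\Theta)+\sum_{i=1}^q\lambda_i\big(f_i(\Theta)-f_0(\Theta)\big)$$
has value $\mathcal L(\Theta_k)$ and gradient $(v_k,0)$. This contradicts Lemma 3.4. ∎

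**Note B.1.** Lemma 3.5 also holds for any continuous $\mathcal L$ whose graph is semianalytic, or merely subanalytic. So Theorem 3.3 holds with this hypothesis in place of Assumption 3.1(4).

Indeed, every closed subanalytic set is the image of a real analytic manifold under a proper analytic map (Bierstone & Milman, 1988, Theorem 0.1). Write such a map onto the graph of $\mathcal L$ as $(\pi,f)$, so that $f=\mathcal L\circ\pi$. Lift the points $\Theta_k$ above to points $x_k$. By properness, a subsequence converges, and we work in a chart at its limit. The Fréchet inequality, applied in the directions $\pm h$, gives $\nabla f(x_k)=\pi'(x_k)^Tv_k$. Hence $\|\nabla f(x_k)\|\le C\|v_k\|$, which again contradicts Lemma 3.4.

### B.3 Proof of Theorem 3.3

To obtain a KŁ exponent at $\Theta_*$, apply Lemma 3.5 to a closed ball about $\Theta_*$ with $\ell=\mathcal L(\Theta_*)$, and take limits of Fréchet subgradients.

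*Step 1: descent and criticality.* The objectives in (3.1) are continuous and coercive, so the minimisers exist. Comparing each minimiser with the previous iterate and adding gives
$$a\sigma_t^2\le\mathcal L(\Theta_t)-\mathcal L(\Theta_{t+1}).\tag{B.2}$$
Since $\mathcal L$ is bounded below, (i) and (ii) follow.

Minimality in (3.1) also gives
$$\begin{aligned}
-\nabla_uQ(u_{t+1},w_t)-2A_t(u_{t+1}-u_t)&\in\hat\partial F(u_{t+1}),\\
-\nabla_wQ(\Theta_{t+1})-2B_t(w_{t+1}-w_t)&\in\hat\partial G(w_{t+1}).
\end{aligned}$$
Adding these two first-order inequalities to the expansion of $Q$ at $\Theta_{t+1}$ shows that
$$v_{t+1}=\Big(\nabla_uQ(\Theta_{t+1})-\nabla_uQ(u_{t+1},w_t)-2A_t(u_{t+1}-u_t),\ -2B_t(w_{t+1}-w_t)\Big)$$
belongs to $\hat\partial\mathcal L(\Theta_{t+1})$. The steps $\sigma_t$ are bounded, and $\nabla Q$ is Lipschitz on balls. Therefore
$$\|v_{t+1}\|\le C\sigma_t\quad\text{whenever }\Theta_{t+1}\text{ lies in a fixed bounded set.}\tag{B.3}$$
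So $v_t\to0$ along any convergent subsequence of $(\Theta_t)$, which proves (iii).

*Step 2: one estimate.* From now on, $(\Theta_t)$ is bounded. Put
$$\ell=\lim_t\mathcal L(\Theta_t),\qquad e_t=\mathcal L(\Theta_t)-\ell,\qquad\delta_t=\sqrt{e_t-e_{t+1}}.$$
Then $e_t$ decreases to $0$, and (B.2) says that $\sigma_t\le\delta_t/\sqrt a$. If some $e_t$ is zero, the sequence is eventually constant and all remaining claims hold. So assume that every $e_t$ is positive.

By Lemma 3.5 and (B.3), there are $\theta\in[\frac12,1)$ and $T$ such that
$$e_t\le1\quad\text{and}\quad e_{t+1}^\theta\le C\delta_t\qquad(t\ge T).\tag{B.4}$$
In the setting of (vi)–(viii), Definition 3.2 gives (B.4) with the prescribed exponent $\theta$, and we use that exponent instead. If $\theta=0$, this contradicts $\delta_t\to0$, which proves (vi). If $0<\theta<\frac12$, then (B.4) remains true with $\theta$ replaced by $\frac12$. We may thus always take $\theta\in[\frac12,1)$.

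Subadditivity of $s^\theta$, together with $\delta_t\le1$ and $2\theta\ge1$, lets us move the index in (B.4) back by one:
$$e_t^\theta=(e_{t+1}+\delta_t^2)^\theta\le e_{t+1}^\theta+\delta_t^{2\theta}\le C\delta_t.$$
In particular $\delta_t>0$. For $j\in\{1,2\}$ and $t\ge T$, it follows that
$$\delta_t^{\,2-j}=\frac{e_t-e_{t+1}}{\delta_t^{\,j}}\le C\,\frac{e_t-e_{t+1}}{e_t^{\,j\theta}}\le C\int_{e_{t+1}}^{e_t}s^{-j\theta}\,ds.\tag{B.5}$$

*Step 3: sum it twice.* Summing (B.5) with $j=1$ gives
$$\sum_{i\ge t}\sigma_i\le Ce_t^{1-\theta}\qquad(t\ge T).$$
This proves (iv) and, with (iii), proves (v). It also gives $\|\Theta_t-\Theta_\infty\|\le Ce_t^{1-\theta}$.

Summing (B.5) with $j=2$ gives
$$t-T\le C\int_{e_t}^1s^{-2\theta}\,ds\qquad(t>T).$$
For $\theta=\frac12$, this yields $e_t\le\exp(-(t-T)/C)$. For $\theta>\frac12$, it yields $e_t\le C(t-T)^{-1/(2\theta-1)}$. Substituting these into $\|\Theta_t-\Theta_\infty\|\le Ce_t^{1-\theta}$ proves (vii) and (viii). ∎
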